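# Lower Bounds for Integer Labeling Methods for Discrete Zero Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A discrete zero point of a direction preserving function on an $n$-dimensional box can be found from $2n$ integer labels. For locally gross direction preserving functions, van der Laan, Talman and Yang use vector labels instead. We show that any fixed Borel rule for labeling the values of such functions needs $n^{\Theta(n)}$ labels to improve on the order of exhaustive search. On a box of side $N$ with the usual boundary condition, and for fixed $n$, a rule with at most $(5\sqrt n)^n$ labels allows a zero point to be found with $O(N^{n-1})$ evaluations. For large $n$, every Borel rule with at most $(n^{1/4}/\log n)^n$ labels forces every algorithm, even a randomized one, to make $\Omega(N^n)$ evaluations. For the antipodal problem we find the exact exponent: the least number of labels of an odd rule for which antipodal boundary labels force a zero point is $n^{(1/2+o(1))n}$.

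**Keywords:** Integer lattice, discrete zero point, integer labeling, vector labeling, Tucker's lemma, query complexity

**AMS subject classification:** 47H10, 52A23, 55M20, 68Q17, 90C60.

## 1 Introduction

Let $f$ map the integral points of a box in $\mathbb R^n$ to $\mathbb R^n$. We ask how much of each value $f(x)$ an algorithm must see in order to find an integral point $x^*$ with

$$f(x^*)=0^n .$$

Iimura [13] and Iimura, Murota and Tamura [14] studied the existence of such points for *direction preserving* functions, in which no component takes opposite signs at neighboring points. Yang [20] required only that $f(x)\cdot f(y)\ge0$ at neighboring points, and called such functions *locally gross direction preserving*. Van der Laan, Talman and Yang gave a simplicial algorithm for each class. The algorithm in [16], for the first class, replaces every nonzero value by one of $2n$ integer labels. The algorithm in [17], for the second class, pivots on the vectors themselves. Its authors remark that integer labeling can no longer be relied on. This leaves open whether a better designed rule, perhaps with more labels, would do.

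Earlier lower bounds for zero point problems count function evaluations. They go back to Hirsch, Papadimitriou and Vavasis [12]. Chen and Deng [5] showed that, in fixed dimension, a deterministic algorithm needs $\Theta(N^{n-1})$ evaluations of a direction preserving function on a box of side $N$, and their algorithm uses only $2n$ labels. Chen and Teng [6] treated randomized algorithms. Closer to our question, Grant and Ma [11] proved versions of the lemmas of Sperner and Tucker with exponentially many labels, and Franek and Ratschan [9] characterized the sign data that determine the degree of a continuous map. For bounds on the number of bits required in convex optimization, see Basu, Kerger and Molinaro [3]. We know of no earlier lower bound on the number of labels for Yang's class.

We show that exponentially many labels are not enough. Throughout, a label depends only on the value $f(x)$, through a rule fixed in advance. Suppose that $n$ is large and that the rule is Borel measurable and has at most $(n^{1/4}/\log n)^n$ labels. Then no algorithm working with the labels beats exhaustive search by more than a factor depending on $n$. With $(5\sqrt n)^n$ labels the order $N^{n-1}$ is attained. Thus $\Theta(n\log n)$ bits per value are necessary and sufficient, whereas $O(\log n)$ bits suffice for direction preserving functions. For this problem we do not determine the best exponent between $1/4$ and $1/2$.

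For the antipodal problem of [17] we do determine it. An argument in the manner of Tucker [19] requires an odd rule for which antipodal labels on the boundary force a zero point. For large $n$ every such rule has more than $(\sqrt n/\log^7 n)^n$ labels, and again $(5\sqrt n)^n$ suffice.

Section 2 contains the definitions and the upper bounds. In Section 3 we prove that, if a rule has few labels, most vectors can be moved roughly in a prescribed direction without changing their labels. Sections 4 and 5 derive the two lower bounds from this. Section 6 treats rounded vector labels and rules with $2n$ labels.

## 2 A labeling rule with finitely many labels

Let $n\ge2$. We write $|u|$ for the Euclidean norm, $\hat u=u/|u|$, and $e(i)$ for the $i$th unit vector. Logarithms are natural.

We use the terminology of [17]. Integral points $x,y$ are *cell-connected* if $\max_h|x_h-y_h|\le1$. A triangulation of $\mathbb R^n$ is *integral* if the vertices of each simplex are integral and pairwise cell-connected. Such a triangulation subdivides every box with integral corners. Freudenthal's triangulation is integral and is symmetric under $x\mapsto -x$.

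A function $f$ on the integral points of a box is *locally gross direction preserving* if $f(x)\cdot f(y)\ge0$ whenever $x$ and $y$ are cell-connected. It is *simplicially local gross direction preserving* if this holds whenever $x$ and $y$ are vertices of one simplex of a given integral triangulation. Our lower bounds use only functions of the first, smaller class, and so apply to both.

**Assumption 2.1 Boundary Condition**

The function $f$ is defined on the integral points of $C=[0,N]^n$. For every $i$, it satisfies $f_i(x)\ge0$ when $x_i=0$ and $f_i(x)\le0$ when $x_i=N$.

Under this condition functions of either class have a zero point [17, Corollary 3.3].

**Definition 2.2**

(i) *A* labeling rule *with $m$ labels is a map $L$ from $\mathbb R^n\setminus\{0^n\}$ to a set of $m$ elements. Its* classes *are the preimages of the labels. It is* Borel *if its classes are Borel sets. It is* odd *if the label set has an involution, written as a minus sign, such that $L(-u)=-L(u)$ for all $u$.*

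(ii) *An* $L$-algorithm *has access to $f$ only through queries. A query at $x$ reports that $f(x)=0^n$ if this is so, and returns $L(f(x))$ otherwise. All other computation is free.*

(iii) *An odd rule $L$ has the* Tucker property *if on no cube $[-N,N]^n$, $N\ge1$, there is a locally gross direction preserving function $f$ without zero points such that $L(f(-x))=-L(f(x))$ for all integral boundary points $x$.*

Part (iii) is motivated by the proof of the antipodal theorem in [17, Section 4]. That proof first extends $f$ to a function that is odd on the boundary of a larger box. All that the labels retain of this oddness is the relation in (iii).

**Theorem 2.3** *There is an odd Borel rule $Q$ with at most $(5\sqrt n)^n$ labels such that the following hold.*

(i) *Given an integral triangulation, a deterministic $Q$-algorithm finds a zero point of every simplicially local gross direction preserving function satisfying Assumption 2.1 with at most $c_nN^{n-1}$ queries, where $c_n$ depends only on $n$.*

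(ii) *$Q$ has the Tucker property.*

The proof combines two known ideas. One is bisection by degree, as in [5] and [12]. The other is that a spherical set of small diameter cannot surround the origin, as in Dubins and Schwarz [7] and Adamaszek, Adams and Frick [1].

Proof: Put $\varepsilon=1/\sqrt{n+2}$. Let $\Lambda=-\Lambda$ be a maximal symmetric set of unit vectors with mutual distances greater than $\varepsilon$. Every unit vector is within $\varepsilon$ of $\Lambda$. Comparing volumes gives $|\Lambda|\le(1+2/\varepsilon)^n\le(5\sqrt n)^n$. If the first nonzero component of $u$ is positive, let $Q(u)$ be the first point of $\Lambda$, in a fixed order, that is within $\varepsilon$ of $\hat u$. Put $Q(-u)=-Q(u)$.

Let $u^1,\dots,u^t$, $t\le n+1$, be nonzero vectors with nonnegative mutual inner products. For convex weights $\alpha_j$ we have

$$\Big|\sum_j\alpha_j\hat u^j\Big|\ \ge\ \Big(\sum_j\alpha_j^2\Big)^{1/2}\ >\ \varepsilon\ \ge\ \Big|\sum_j\alpha_j\big(\hat u^j-Q(u^j)\big)\Big| . \tag{2.1}$$

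Let $F$ and $G$ be the piecewise linear extensions of $f/|f|$ and $Q\circ f$, both taken to be $0^n$ at zero points of $f$. By (2.1), no convex combination of $F$ and $G$ vanishes anywhere on a simplex that contains no zero point of $f$.

For (i), the algorithm stops as soon as it queries a zero point. It first queries the boundary of $C$. If it has not stopped, then $F$ and $G$ have the same degree on $C$. By Assumption 2.1, the linear homotopy from $F$ to $x\mapsto(N/2,\dots,N/2)-x$ has no zero on the boundary. The degree is therefore $(-1)^n$.

The algorithm now halves a longest side of the current box, as evenly as possible, by an integral hyperplane, and queries the cut. The labels determine the degree of $G$ on both parts, and it keeps a part with nonzero degree. It must stop no later than on reaching a unit cube, since otherwise $G$ would vanish in a simplex containing no zero point of $f$. After $tn$ cuts all sides have length at most $\lceil N/2^t\rceil$. Summing the sizes of the cuts gives the bound.

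For (ii), use Freudenthal's triangulation. If the boundary labels are antipodal, then $G$ is odd on the boundary, and so it has a zero by the Borsuk–Ulam theorem. Hence $f$ has a zero point. $\square$

By [5], the order $N^{n-1}$ in (i) is optimal for deterministic algorithms even when the exact values of $f$ are available.

## 3 Displacements within a class

In Sections 3 to 5 the dimension $n$ is sufficiently large, and the constants in $O(\cdot)$ are absolute. Put

$$\lambda=\log n,\qquad \theta=5\sqrt{\lambda/n}.$$

Let $\gamma$ be the centered Gaussian measure on $\mathbb R^n$ with covariance $I/n$. We use four known facts.

(F1) If $h$ is 1-Lipschitz and $u$ has law $\gamma$, then $\Pr(h(u)-\mathbb Eh\ge t)\le e^{-nt^2/2}$ for $t\ge0$. A 1-Lipschitz function of a standard Gaussian vector has variance at most one. See [4].

(F2) If $\xi$ is uniform on the unit sphere of a $j$-dimensional subspace and $|a|\le1$, then $\Pr(|a\cdot\xi|\ge t)\le2e^{-jt^2/2}$. See [2].

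(F3) (Gordon [10].) Let $T$ be a nonempty set of unit vectors in $\mathbb R^n$. Let the $k\times n$ matrix $G$ and the vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^k$ have independent standard Gaussian entries. Then
$$\mathbb E\inf_{x\in T}|Gx|\ \ge\ \mathbb E|g'|-\mathbb E\sup_{x\in T}g\cdot x .$$

(F4) (Strassen [18].) Let $\nu,\sigma$ be Borel probability measures on $\mathbb R^n$, and let $T^\rho$ denote the closed $\rho$-neighborhood of $T$. If $\nu(T)\le\sigma(T^\rho)+\varepsilon$ for all closed $T$, then there is a random pair $(v,y)$ with marginals $\nu,\sigma$ such that $\Pr(|v-y|>\rho)\le\varepsilon$.

We have $e^{-(n-1)\theta^2/2}\le n^{-12}$. It follows from (F1) that $\mathbb E|g'|\ge\sqrt{k-1}$, and that $\big||u|-1\big|\le2\theta$ outside a set of $\gamma$-measure $2n^{-12}$.

**Lemma 3.1** *Let $L$ be a Borel rule with $m$ labels, let $k$ be an integer with $1\le k\le 2n/3$, and let $\delta>0$. There is a Borel map $d=d(u,w)$ with the following property. If $u$ and $w$ are independent with law $\gamma$, then*

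$$L(u+d)=L(u),\qquad |d|>\delta,\qquad \hat d\cdot w\ge\sqrt{k/n}-2\theta \tag{3.1}$$

*with probability at least $1-2m(3\delta)^{n-k}-n^{-12}$.*

Proof: Define
$$T(u)=\Big\{\frac{p-u}{|p-u|}\ \Big|\ L(p)=L(u),\ |p-u|>\delta\Big\},\qquad \psi(u,G)=\inf_{x\in T(u)}|Gx|,$$
with $\inf\emptyset=\infty$. Fix an enumerated countable dense subset of each class. Restricting $p$ to these subsets does not change the closure of $T(u)$, so $\psi$ is Borel.

Fix a $k\times n$ matrix $G$ of rank $k$, and put $j=n-k\ge n/3$. If $\psi(u,G)>0$, $L(u')=L(u)$ and $Gu'=Gu$, then $|u'-u|\le\delta$. So, in each translate of $\ker G$, the points with $\psi>0$ are covered by $m$ balls of radius $\delta$. The conditional density of $\gamma$ on such a translate is at most $(n/2\pi)^{j/2}$. Each ball has volume at most $(2\pi e/j)^{j/2}\delta^j$. Hence
$$\gamma\{u\mid\psi(u,G)>0\}\le m(en/j)^{j/2}\delta^j\le m(3\delta)^j .$$

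Now let $G$ be standard Gaussian. By Fubini's theorem and Markov's inequality, $\Pr_G(\psi(u,G)=0)\ge1/2$ for all $u$ outside a set of measure $2m(3\delta)^j$. Fix such a $u$. Then $T(u)$ is nonempty, and $\psi(u,\cdot)$ is 1-Lipschitz in the entries of $G$. Its variance is at most one, so $\mathbb E_G\psi\le\sqrt2$. By (F3),
$$\mathbb E_w\sup_{x\in T(u)}x\cdot w\ \ge\ \frac{\sqrt{k-1}-\sqrt2}{\sqrt n}\ >\ \sqrt{k/n}-\theta .$$
The supremum is 1-Lipschitz in $w$. By (F1), it exceeds $\sqrt{k/n}-2\theta$ with probability at least $1-n^{-12}$. In that case some $p$ in the dense subset of the class of $u$ satisfies (3.1) with $d=p-u$. We take the first such $p$, and put $d=0^n$ if there is none. $\square$

## 4 A lower bound under the boundary condition

Call $f$ *admissible* if it is locally gross direction preserving and satisfies Assumption 2.1.

**Theorem 4.1** *Let $n$ be sufficiently large, let $L$ be a Borel rule with at most $(n^{1/4}/\log n)^n$ labels, and let $N\ge400n$. Suppose that a randomized $L$-algorithm makes at most $q$ queries and, for every admissible $f$, returns a zero point with probability at least $1/2$. Then*
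$$q\ \ge\ \frac12\Big(\frac N{200n}\Big)^n-1 .$$

An orthogonal basis together with its negative surrounds the origin. The next lemma shows that $L$ cannot distinguish some configuration of this kind from one that lies in a half-space. Let $J=\{\pm1,\dots,\pm n\}$.

**Lemma 4.2** *For $L$ as in Theorem 4.1 there are nonzero vectors $w$ and $u_i,p_i$, $i\in J$, such that*

(i) *$u_1,\dots,u_n$ are orthogonal and of equal length, and $u_{-i}=-u_i$;*

(ii) *$L(p_i)=L(u_i)$ and $p_i\cdot u_i\ge0$ for all $i$;*

(iii) *$p_i\cdot p_j\ge0$ whenever $j\ne-i$, and $p_i\cdot w\ge0$ for all $i$.*

Proof: Refine $L$ by also recording which components of a vector are negative. Vectors with the same refined label have a nonnegative inner product. The refined rule has $m\le(2n^{1/4}/\lambda)^n$ labels. Apply Lemma 3.1 to it with
$$k=\lceil n/2+n/\lambda\rceil,\qquad \delta=4\theta\lambda=20\lambda^{3/2}/\sqrt n .$$
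Then $\log\big(m(3\delta)^{n-k}\big)\le-\tfrac14n\log\lambda+O(n)$, so (3.1) fails with probability at most $2n^{-12}$.

Choose independently a uniformly random orthonormal basis $a_1,\dots,a_n$, a vector $w$ with law $\gamma$, and a number $R$ distributed as the norm of a vector with law $\gamma$. Put
$$u_{\pm i}=\pm Ra_i\quad(1\le i\le n),\qquad d_i=d(u_i,w),\quad p_i=u_i+d_i\quad(i\in J).$$
Each pair $(u_i,w)$ has law $\gamma\times\gamma$. Given this pair, and for $j\ne\pm i$, the vector $\hat u_j$ is uniform on the unit sphere of $u_i^\perp$. By (F1), (F2) and a union bound over $O(n^2)$ events, there is an outcome in which (3.1) holds for every pair $(u_i,w)$, and
$$R\le2,\qquad |w|\le1+2\theta,\qquad |u_i\cdot w|\le2\theta,\qquad |d_i\cdot u_j|\le2\theta|d_i|\quad(j\ne\pm i).$$

For this outcome (i) and (ii) hold. Every $d_i$ makes an angle at most $\alpha$ with $w$, where
$$\cos\alpha=\frac{\sqrt{k/n}-2\theta}{1+2\theta}.$$
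So any two of the $d_i$ make an angle at most $2\alpha$, and $\cos2\alpha=2k/n-1-O(\theta)\ge1/\lambda$. For $j\neq\pm i$ we obtain
$$p_i\cdot p_j=d_i\cdot d_j+d_i\cdot u_j+d_j\cdot u_i\ \ge\ |d_i||d_j|\Big(\frac1\lambda-\frac{4\theta}\delta\Big)=0 .$$
Finally, $p_i\cdot w\ge\delta/2-2\theta>0$. $\square$

To prove the theorem we use a long tube, as in [12]. Its cross-sections carry the vectors $u_i$ up to some place, and the vectors $p_i$ after it. The zero points lie at that place, and the labels elsewhere do not reveal it.

**Proof of Theorem 4.1.** Put $r=10n$ and $M=\lfloor N/(10r)\rfloor-1$. Then $M\ge3$ and $M\ge N/(200n)$. For $x\in\mathbb R^n$ write $x=(\bar x,x_n)$.

*The tube.* Take a Hamiltonian path in the grid $\{10r,20r,\dots,10rM\}^n$, starting at a corner $c$ with $c_n=10rM$. Precede it by the vertical segment from $(\bar c,N-r)$ to $c$. Round every turn by a quarter circle of radius $4r$. This gives a curve $\Gamma(s)$, $0\le s\le\ell$, parametrized by arc length. There were $M^n$ segments of length at least $9r$, and each rounding saves less than $2r$, so $\ell\ge7rM^n$.

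Carry $e(1),\dots,e(n-1)$ along $\Gamma$ as a normal frame $v_1(s),\dots,v_{n-1}(s)$, constant on segments and rotating with each arc. Let
$$X=\Big\{\Gamma(s)+\sum_{h<n}y_hv_h(s)\ \Big|\ 0\le s\le\ell,\ |y|\le3r\Big\}.$$
The curve visits the cube of side $10r$ around each grid point once, and the corresponding piece of $X$ stays in that cube. Since $3r<4r$, the pair $(s,y)$ is a system of coordinates on $X$. Along a path of length $t$ in $X$, the coordinate $y$ changes by at most $t$ and $s$ by at most $4t$. The tube misses the boundary of $C$, and it meets the slab $x_n\ge N-r$ only in the disc $s=0$.

Cell-connected points are at distance at most $\sqrt n$, and $4\sqrt n<r/2$. Consequently:

$(\ast)$ Let $x\in X$ have $|y|\le2r$ and $s\ge r$, and let $x'$ be cell-connected to $x$. Either $x'\in X$ and each of $s$ and $y$ differs between $x$ and $x'$ by less than $r/2$, or $s(x)>\ell-r$ and $x'$ lies outside $X$, just beyond the final disc.

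*A field of unit vectors.* On the unit ball of $\mathbb R^{n-1}$ define
$$\Phi(y)=-\big(\sin(\pi|y|)\,\hat y,\ \cos(\pi|y|)\big),\qquad \Phi(0)=-e(n).$$
This map is $\pi$-Lipschitz and equals $e(n)$ on the boundary of the ball. Let $\Pi$ be the nearest point projection onto that ball. For $x\in C$ put
$$\varphi(x)=\begin{cases}\Phi\Big(\dfrac{N-x_n}r\,\Pi\Big(\dfrac{\bar x-\bar c}r\Big)\Big)&\text{if }x_n\ge N-r,\\[2mm] \Phi(\Pi(y/r))&\text{if }x\in X,\\ e(n)&\text{otherwise.}\end{cases}$$
The formulas agree where their domains meet, except on the disc $E=\{s=\ell,\ |y|<r\}$. On every segment missing $E$, the map $\varphi$ is $(2\pi/r)$-Lipschitz.

The field $\varphi$ satisfies the inequalities of Assumption 2.1. Indeed, it is $-e(n)$ on the top face and $e(n)$ at boundary points below the slab. In the slab, $\varphi_h(x)$ is a nonnegative multiple of $c_h-x_h$ for $h<n$.

Take the vectors of Lemma 4.2. For a unit vector $z$, let $\iota(z)$ be the first index $i\in J$ maximizing $z\cdot\hat u_i$. The maximum is at least $1/\sqrt n$. Write $i(x)=\iota(\varphi(x))$ and $i_0=\iota(e(n))$. If $x,x'$ are cell-connected and the segment between them misses $E$, then $|\varphi(x)-\varphi(x')|\le2\pi\sqrt n/r<1/\sqrt n$. Therefore
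$$\varphi(x)\cdot\varphi(x')>0,\qquad \varphi(x')\cdot u_{i(x)}>0,\qquad i(x')\ne-i(x). \tag{4.1}$$
The third assertion follows from the second, because $\varphi(x')\cdot u_{i(x')}>0$.

*The functions.* For $j=1,\dots,M^n$ let
$$Y_j=\{x\in X\mid |y|\le2r,\ s\ge jr\},\qquad Z_j=\{x\in Y_j\mid s<(j+1)r\}.$$
The sets $Z_j$ are disjoint, and $s<\ell-2r$ on each of them. On $Y_1$ define
$$P(x)=\begin{cases}p_{i(x)}&\text{if }s\le\ell-2r,\\ w&\text{if }\ell-2r<s\le\ell-r\text{ and }|y|\le3r/2,\\ p_{i_0}&\text{otherwise.}\end{cases}$$
For integral $x\in C$ put
$$f^j(x)=\begin{cases}\varphi(x)&\text{if $x$ is on the boundary of }C,\\ 0^n&\text{if }x\in Z_j,\\ P(x)&\text{if }x\in Y_j\setminus Z_j,\\ u_{i(x)}&\text{otherwise.}\end{cases}$$

We show that $f^j$ is admissible. Assumption 2.1 holds because it holds for $\varphi$. Let $x,x'$ be cell-connected. We may assume that neither is in $Z_j$, which leaves three cases.

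First, suppose that neither point is in $Y_j$. The segment between them misses $E$, since otherwise its endpoint on the tube's side of $E$ would be in $Y_j$. So $f^j(x)\cdot f^j(x')\ge0$ by (4.1) and Lemma 4.2(i).

Second, suppose that $x\in Y_j\setminus Z_j$ and $x'\notin Y_j$. By $(\ast)$, either $|y(x')|>2r$ and $|y(x)|>3r/2$, or $x'$ is beyond the final disc and $s(x)>\ell-r$. In both situations the two values are $p_{i_0}$ and $u_{i_0}$, and Lemma 4.2(ii) applies.

Third, suppose that both points are in $Y_j\setminus Z_j$. If one value is $w$, use Lemma 4.2(iii). If both points have $s\le\ell-2r$, use (4.1) and Lemma 4.2(iii). If both fall under the last line of the definition of $P$, the values are equal. It remains to consider $s(x)\le\ell-2r$ with $x'$ falling under the last line. Then $s(x')<\ell-r$ by $(\ast)$, so $|y(x')|>3r/2$ and $|y(x)|>r$. Both values are then $p_{i_0}$.

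*The labels.* For integral $x\in C$ define
$$L^*(x)=\begin{cases}L(\varphi(x))&\text{if $x$ is on the boundary of }C,\\ L(P(x))&\text{if }x\in Y_1\text{ and }s>\ell-2r,\\ L(u_{i(x)})&\text{otherwise.}\end{cases}$$
This labeling does not depend on $j$. By Lemma 4.2(ii),
$$L(f^j(x))=L^*(x)\quad\text{for all }x\notin Z_j. \tag{4.2}$$

Fix the random choices of the algorithm and answer its queries according to $L^*$, stopping it if it attempts more than $q$ queries. The queried points and the output, if any, meet at most $q+1$ of the sets $Z_j$. For every other $j$, the run on $f^j$ is the same by (4.2), and it does not return a zero point. So for uniformly random $j$ the probability of success is at most $(q+1)/M^n$. Hence $q+1\ge M^n/2$. $\square$

An integer labeling method stops at a simplex whose labels could not all come from nonzero values of an admissible function. The same example shows that, with too few labels, the boundary labels do not force such a simplex to exist.

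**Corollary 4.3** *Let $n$, $L$ and $N$ be as in Theorem 4.1. There is a labeling $L^*$ of all integral points of $C$ with the following properties. On the boundary it equals $L\circ f$ for an admissible $f$. On each unit cube it equals $L\circ f$ for an admissible $f$ having no zero point in that cube.*

Proof: By $(\ast)$, the vertices of a unit cube meet at most two of the sets $Z_j$. Apply (4.2) with any other $j$. $\square$

## 5 A lower bound under an antipodal condition

The exponent $1/4$ arose from taking $k\approx n/2$, so that all displacements were within $45^\circ$ of $w$. For the antipodal problem we can take $k=o(n)$.

**Theorem 5.1** *Let $n$ be sufficiently large, and let $L$ be an odd rule, not necessarily Borel, with at most $(\sqrt n/\log^7n)^n$ labels. Then there is a locally gross direction preserving function $f$ on $\{-1,0,1\}^n$ without zero points such that $L(f(-x))=-L(f(x))$ for all $x\ne0^n$. Consequently the least number $m_n$ of labels of an odd rule with the Tucker property satisfies*
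$$\log m_n=\tfrac12\,n\log n+O(n\log\log n).$$

When $k=o(n)$, the displacements are only weakly correlated with $w$, and two of them need not make an acute angle. We remedy this by an exponential change of measure. This is a standard device in mean-field theory; see Eldan [8] for related uses.

**Lemma 5.2** *Let $\tau,\beta>0$. Let $a(v)$ be a unit vector depending measurably on $v$, and let $\mu$ be a probability measure with $|\mathbb E_\mu a|\ge2\tau$. There is a probability measure $\nu\le e^\beta\mu$ such that, for independent $v,v'$ with law $\nu$,*
$$\Pr\big(a(v)\cdot a(v')<2\tau^2\big)\le2e^{-\beta\tau^4/2}.$$

Proof: Let $H(x)=\log\mathbb E_\mu e^{x\cdot a}$. Since $H(x)\le|x|$, the function $H(x)-|x|^2/(2\beta)$ attains its maximum $V$ at some point $x^*$. Let $\nu$ have density $e^{x^*\cdot a-H(x^*)}$ with respect to $\mu$, and put $b=\mathbb E_\nu a$. Then $b=\nabla H(x^*)=x^*/\beta$, so $|x^*|\le\beta$.

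Jensen's inequality at $x=\beta\mathbb E_\mu a$ gives $V\ge\beta|\mathbb E_\mu a|^2/2$. In particular $H(x^*)\ge0$, so the density is at most $e^\beta$. Convexity of $H$ gives $H(x^*)\le x^*\cdot b=\beta|b|^2$, so $V\le\beta|b|^2/2$. Hence $|b|\ge2\tau$.

Because $x^*$ is a global maximizer, for every $z$ we have
$$\log\mathbb E_\nu e^{z\cdot(a-b)}=H(x^*+z)-H(x^*)-z\cdot b\le\frac{|z|^2}{2\beta}.$$
By Chernoff's bound, $\Pr_\nu(z\cdot(a-b)\le-\tau^2)\le e^{-\beta\tau^4/2}$ whenever $|z|\le1$. Apply this to the last two terms of
$$a(v)\cdot a(v')=|b|^2+b\cdot(a(v)-b)+a(v)\cdot(a(v')-b),$$
conditioning on $v$ for the final term. $\square$

**Lemma 5.3** *Let $L$ be any rule with $m\le(\sqrt n/\lambda^7)^n$ labels. There are nonzero vectors $w$ and $p_i,q_i$, $i=1,\dots,n$, such that*

(i) *$L(p_i)=L(-q_i)$ for all $i$;*

(ii) *$z\cdot z'>0$ whenever $z\in\{p_i,q_i\}$, $z'\in\{p_j,q_j\}$ and $i\ne j$;*

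(iii) *$p_i\cdot w>0$ and $q_i\cdot w>0$ for all $i$.*

Proof: We may assume that $L$ is Borel. Otherwise give each $u$ the first label whose class has $u$ in its closure. This rule is Borel. The vectors obtained for it can be perturbed to satisfy (i) for $L$, since the inequalities are strict.

Put
$$\tau=\lambda^{-1/2},\quad k=\lceil16n/\lambda\rceil,\quad\beta=20\lambda^3,\quad\rho=\frac{\lambda^2}{\sqrt n},\quad\eta=\frac{\lambda^4}{\sqrt n},\quad\delta=\frac{\lambda^6}{\sqrt n},\quad\kappa=\sqrt{1-\eta^2}.$$
Then $\log\big(m(3\delta)^{n-k}\big)\le-n\log\lambda+O(n)$, so (3.1) holds with probability tending to one.

*Choice of $w$.* Let $v,w$ be independent with law $\gamma$. Then $\kappa v-\eta w$ and $\eta v+\kappa w$ are also independent with law $\gamma$. Let $d$ be the displacement that Lemma 3.1 assigns to this second pair. If (3.1) holds for it and $|v|\le2$, then
$$\kappa\,\hat d\cdot w\ge4\tau-2\theta-2\eta\ge3\tau .$$
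By Fubini's theorem we can therefore fix $w$ with $1/2\le|w|\le3/2$, and a Borel set $S$ with $\gamma(S)\ge1/2$, such that for all $v\in S$ the displacement $d=d(v)$ satisfies
$$L(\kappa v-\eta w+d(v))=L(\kappa v-\eta w),\qquad|d(v)|>\delta,\qquad a(v)\cdot\hat w\ge2\tau . \tag{5.1}$$
Here $a(v)=d(v)/|d(v)|$.

Apply Lemma 5.2 to $\gamma$ conditioned on $S$. We obtain a probability measure $\nu\le2e^\beta\gamma$, carried by $S$, with
$$(\nu\times\nu)\{a(v)\cdot a(v')<2\tau^2\}\le2n^{-10}. \tag{5.2}$$

*A coupling.* Let $\sigma$ be the uniform probability measure on the unit sphere. Suppose that $T$ is closed and $\nu(T)>n^{-2}$. Then $\gamma(T)\ge e^{-2\beta}$, so by (F1) the $\gamma$-mean of the distance to $T$ is at most $2\sqrt{\beta/n}$. With probability at least $1-3n^{-12}$, a vector $u$ with law $\gamma$ is within $2\sqrt{\beta/n}+\theta$ of $T$ and within $2\theta$ of $\hat u$. Since $2\sqrt{\beta/n}+3\theta\le\rho$, we get $\sigma(T^\rho)\ge1-n^{-2}$.

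Thus $\nu(T)\le\sigma(T^\rho)+n^{-2}$ for every closed $T$. By (F4) there is a coupling $(v,y)$ of $\nu$ and $\sigma$ with $\Pr(|v-y|>\rho)\le n^{-2}$.

*A nearly orthogonal system.* Choose $t$ uniformly in $[0,1/n]$. Let $y_1,\dots,y_n$ be the image, under a uniformly random orthogonal map, of $n$ unit vectors with all mutual inner products equal to $t$. Given these, draw $v_1,\dots,v_n$ independently, $v_i$ from the conditional law of $v$ given $y=y_i$. Define
$$b_i=\eta w-\kappa(v_i-y_i),\qquad b_i'=d(v_i)-b_i,$$
$$q_i=-\kappa y_i+b_i,\qquad p_i=\kappa y_i+b_i' .$$
Then $-q_i=\kappa v_i-\eta w$ and $p_i=-q_i+d(v_i)$. Almost surely all $v_i$ lie in $S$, and then (i) follows from (5.1).

We claim that, with positive probability, for all $i\ne j$ and all $b\in\{b_i,b_i'\}$,
$$|v_i-y_i|\le\rho,\qquad|y_i\cdot\hat w|\le\theta,\qquad|b\cdot y_j|\le2\theta|b|,\qquad a(v_i)\cdot a(v_j)\ge2\tau^2 . \tag{5.3}$$

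The first condition fails for some $i$ with probability at most $1/n$. The second is covered by (F2). For the third, condition on $t$, $y_i$ and $v_i$. This fixes $b$, while $y_j=ty_i+\sqrt{1-t^2}\,\xi$ with $\xi$ uniform on the unit sphere of $y_i^\perp$. So (F2) applies again. The second and third conditions together fail with probability $O(n^{-10})$.

For the fourth condition, note that the inner product of two independent uniform unit vectors has density $C_n(1-t^2)^{(n-3)/2}$, where $C_n\sim\sqrt{n/2\pi}$. This density is at least one on $[0,1/n]$. The law of $(y_i,y_j)$ is orthogonally invariant, and its inner product has density $n$ on that interval. This law is therefore at most $n(\sigma\times\sigma)$, and so the law of $(v_i,v_j)$ is at most $n(\nu\times\nu)$. By (5.2), the fourth condition fails for some pair with probability at most $2n^{-7}$. This proves the claim.

*The inner products.* Fix an outcome satisfying (5.3) with all $v_i\in S$. Then $b_i$ and $b_i'$ have length at least $\eta/3$. Since $\rho/\eta=\eta/\delta=\lambda^{-2}$, their directions are within $O(\lambda^{-2})$ of $\hat w$ and $a(v_i)$, respectively.

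Let $i\ne j$, $b\in\{b_i,b_i'\}$ and $\tilde b\in\{b_j,b_j'\}$. Since $\tau^2=1/\lambda$, it follows from (5.1) and (5.3) that
$$b\cdot\tilde b\ge\tau^2|b||\tilde b|,\qquad b\cdot\hat w\ge\tau|b| .$$
For any choice of signs we obtain
$$(\pm\kappa y_i+b)\cdot(\pm\kappa y_j+\tilde b)\ \ge\ |b||\tilde b|\Big(\tau^2-\frac{12\theta}\eta-\frac9{n\eta^2}\Big)>0,$$
because $\theta/\eta=5\lambda^{-7/2}$ and $n\eta^2=\lambda^8$. Also $(\pm\kappa y_i+b)\cdot\hat w\ge\tau\eta/3-\theta>0$. This gives (ii) and (iii). $\square$

**Proof of Theorem 5.1.** Take the vectors of Lemma 5.3. Since $L$ is odd, $L(q_i)=-L(p_i)$. Put $f(0^n)=w$. For any other $x\in\{-1,0,1\}^n$, let $h$ be the first index with $x_h\neq0$. Put $f(x)=p_h$ if $x_h=1$ and $f(x)=q_h$ if $x_h=-1$.

This function has no zero point, and its labels on the boundary are antipodal. Two points assigned $p_h$ and $q_h$ differ by two in coordinate $h$, so they are not cell-connected. All other pairs of values have positive inner product. Hence $f$ is locally gross direction preserving.

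Together with Theorem 2.3(ii), this gives $(\sqrt n/\log^7n)^n<m_n\le(5\sqrt n)^n$. $\square$

## 6 Applications

The algorithm of [17] stops when the origin lies in the convex hull of the values at the vertices of a simplex. Its Lemma 2.3 then yields a zero point, because nonzero vectors with nonnegative mutual inner products cannot have the origin in their convex hull. Theorem 5.1 limits how far the values can be rounded without losing this implication.

**Corollary 6.1** *Let $n$ be sufficiently large, and let $Q:\mathbb R^n\setminus\{0^n\}\to\mathbb R^n$ be an odd map taking at most $(\sqrt n/\log^7n)^n$ values. Then there are nonzero vectors $u^1,\dots,u^{n+1}$ with nonnegative mutual inner products such that the convex hull of $Q(u^1),\dots,Q(u^{n+1})$ contains the origin.*

Proof: Let $f$ be given by Theorem 5.1 for the rule $Q$. The piecewise linear extension of $Q\circ f$ on Freudenthal's triangulation is odd on the boundary of $[-1,1]^n$. By the Borsuk–Ulam theorem it vanishes in some simplex. Take the values of $f$ at the vertices of that simplex. $\square$

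So an odd rounding that preserves the implication must spend at least $(\tfrac12-o(1))\log_2n$ bits per component on average, however the components are encoded. By (2.1), $\tfrac12\log_2n+O(1)$ bits per component are enough. In particular, label sets such as $\{-1,1\}^n$ and $\{-1,0,1\}^n$ fail in high dimensions.

Our main lower bounds are asymptotic in $n$. For odd rules with $2n$ labels that stop at a pair of opposite labels, we can give the exact dimension at which failure begins. We use the theorem of Kochen and Specker [15]: no set of lines through the origin of $\mathbb R^3$ contains exactly one line from every orthogonal triple.

**Theorem 6.2** *Let $n\ge2$. An odd rule with labels $\pm1,\dots,\pm n$ such that $L(u)=-L(v)$ implies $u\cdot v<0$ exists if and only if $n=2$.*

Proof: For $n=2$, give the labels $1,2,-1,-2$ to the vectors with argument in $[0,\pi/2)$, $[\pi/2,\pi)$, $[\pi,3\pi/2)$ and $[3\pi/2,2\pi)$, respectively. Vectors with opposite labels then make an angle greater than $\pi/2$.

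Now let $n\ge3$ and suppose that $L$ is such a rule. Choose a nonzero vector $u$ on each line through the origin, and give the line the color $|L(u)|$. If two orthogonal lines had the same color, then after changing the sign of one vector, if necessary, we would have orthogonal vectors with opposite labels. So any $n$ mutually orthogonal lines show every color exactly once.

Fix $n$ such lines, and let $W$ be the span of those with colors $1$, $2$ and $3$. Every orthogonal triple of lines in $W$ is completed to an orthogonal system by the other $n-3$ fixed lines. It therefore contains exactly one line of color $1$. This contradicts the theorem of Kochen and Specker. $\square$
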